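# Does one need a model to test whether price and volatility jump together?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Itô semimartingale is observed at high frequency on a fixed interval, possibly with noise, and we ask whether its volatility jumps when it does. The available tests need a bandwidth suited to the unknown smoothness of the volatility and activity of the jumps. We construct a test whose asymptotic level is exactly $\alpha$ in every model where the price jump leaves the conditional law of the next returns unchanged. In the standard stochastic volatility models this is the usual null hypothesis. In each model the test also detects, with a prescribed power, volatility jumps as small as those detected by the best member of a given library of competing tests, even when that member is chosen with knowledge of the model. This is possible for all libraries of a given size if and only if the logarithm of that size is negligible compared with the number of disjoint windows in the sample. We deduce adaptive detection rates for any jump activity, with or without noise, and the sharp detection constant under fractional volatility.

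## 1. Introduction.

Whether volatility jumps together with the price decides whether the two risks can be hedged separately, and it affects the premia attached to them [2]. Jacod and Todorov [13] made this a testing problem for one discretely observed path. They compare volatility estimates from windows before and after each price jump, and take critical values from a central limit theorem. Bibinger and Winkelmann [5] extended the method to noisy data; see also [4]. Bugni, Li and Li [7] use permutations of the observations around a known time.

In these works the window must be short enough for the returns in it to be nearly identically distributed. How short depends on the smoothness of the volatility and on the activity of the jumps, and both are unknown. A long window spoils the level, and a short one loses power. This conflict between robustness and efficiency is discussed in Section 4.4 of [13], and its counterpart for permutation tests is raised as a question in [7].

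We show that, at the jump times of an Itô semimartingale, the conflict can be removed. Our test has three properties.

1. *Its asymptotic level is exact*, with no condition on smoothness, jump activity, leverage or stationarity. The statistics it uses need not have a limit law (Theorem 4.1).
2. *It matches its competitors in each model.* Suppose some member of a library of tests has size below $\alpha$, and power above $\beta$ against all volatility jumps larger than $u_n$, in the true model. Then our test has asymptotic power at least $\beta$ against the same jumps. There is no loss in the rate or in the constant, and the competitor may be invalid in every other model (Theorem 4.2).
3. *The library can be as large as is possible.* Our condition on its size is necessary for any test to have the first two properties (Theorem 4.3).

The null hypothesis needs care. Continuity of the volatility at the jump time cannot be tested without further structure (Proposition 3.3). We test that the price jump does not alter the conditional law of the following window of data. In Markov models driven by the volatility, this holds whenever the volatility does not jump, for any window. The same is true under the assumptions of [13] and for their windows, after a vanishing randomization of the data. In general, with long windows, a jump in another state variable, such as the volatility of volatility, is also a departure from the null.

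The construction has two steps. First, we run a test at *every* observation time as if the price had jumped there. An online algorithm chooses this test so that, for every data sequence, it rejects a fraction $\alpha$ of the time on each interval. The algorithm also inserts artificial volatility jumps into past data, and so learns which competitors would have found them. Second, jump times have absolutely continuous compensators. This turns frequencies over time into probabilities at the single time of interest.

Both steps have antecedents. The second is a local form, allowing a short look ahead, of the principle that Poisson arrivals see time averages [18]. Comparison with placebo times is used under stationarity in [1], and with an assumed law for the event location in [10, 16]. Control of error frequencies along arbitrary sequences is the idea of adaptive conformal inference [11]. Our algorithm is an instance of the approachability and calibration method [6, 9], in the decision-oriented form of Noarov, Ramalingam, Roth and Xie [14]. Learning a Neyman–Pearson test from i.i.d. samples is studied in [15]. What is new here, to our knowledge, is that exact level and this comparison of power can be obtained at a single event on a single nonstationary path.

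Section 2 gives the setting and Section 3 the limit theorem. The tests are constructed in Section 4, and Section 5 draws three consequences. Section 6 concludes, and Section 7 contains the proofs.

## 2. Setting and assumptions.

On a filtered space satisfying the usual conditions, the log-price is

$$X_t=X_0+\int_0^tb_s\,ds+\int_0^t\sigma_s\,dW_s+(\delta1_{\{|\delta|\le1\}})\star(\mu-\nu)_t+(\delta1_{\{|\delta|>1\}})\star\mu_t .$$

Here $W$ is a Brownian motion and $\mu$ is a Poisson measure with compensator $\nu=dt\otimes\lambda(dz)$; see [12] for the notation. The volatility is $c=\sigma^2$.

A stopping time $S$ is an *Itô time* if the compensator of $1_{\{S\le t\}}$ has the form $\int_0^t\lambda^S_s\,ds$. For a fixed $a>0$, the successive times $S_1<S_2<\cdots$ at which $|\Delta X|>a$ are Itô times.

Let $\Delta_n=1/n$, and call $I_i=((i-1)\Delta_n,i\Delta_n]$ the $i$th cell. The data of this cell form an $\mathcal F_{i\Delta_n}$-measurable vector $Y_i=Y^n_i$, whose dimension depends only on $n$. The first $n$ cells are observed. The main results need nothing more, but we have three schemes in mind.

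- **(O-1)** $Y_i=\Delta_i^nX=X_{i\Delta_n}-X_{(i-1)\Delta_n}$.
- **(O-2)** $Y_i=\Delta^n_iX+\sqrt{\Delta_n}\,\zeta_i^n/\log n$, with i.i.d. standard normal $\zeta^n_i$, which the statistician can generate.
- **(O-3)** Each cell contains $2n$ equally spaced observations of $X$, with additive i.i.d. errors having a fixed centered law and a finite fourth moment. $Y_i$ is the vector of the $2n-1$ successive differences within the cell.

In (O-2) and (O-3), the errors of the cells after $I_i$ are independent of the $\sigma$-field generated by $\mathcal F_{i\Delta_n}$ and all the processes of the model.

We fix a window size $k=k_n$ with

$$k_n/\log n\to\infty,\qquad \ell_n:=k_n\Delta_n\to0,$$

and call $Y_i^+=(Y_{i+1},\dots,Y_{i+k})$ the forward window.

A *rule* is a family $\psi_i=\psi_i(\omega,Y_i^+)$, $i\le n$, where $\psi_i(\cdot,\cdot)$ takes values in $[0,1]$ and is measurable for the product of $\mathcal F_{(i-1)\Delta_n}$ and the Borel $\sigma$-field. It gives the probability of rejecting if the price jumps in $I_i$. It is *observable* if it depends on $\omega$ only through $Y_1,\dots,Y_{i-1}$. For any array we write $\psi(t)=\psi_i$ when $t\in I_i$. We also set

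$$M_t^\psi=\mathbb E(\psi_i\mid\mathcal F_t),\qquad t\in I_i,$$

using the càdlàg version of each martingale.

**Definition 2.1.** An Itô time $S$ is *neutral* on an event $B\subset\{S\le1\}$ if

$$\sup_\psi\mathbb E\big(1_B|M^\psi_S-M^\psi_{S-}|\big)\to0,$$

where the supremum is over all rules at stage $n$.

Thus $S$ is neutral when its occurrence does not revise predictions of the forward window. The following assumptions are used only where they are named.

**Assumption (H-$r$),** $r\in[0,2]$. The process $b$ is locally bounded and $\sigma$ is càdlàg. Moreover $|\delta(t,z)|\le\Gamma_t\gamma(z)$, with $\Gamma$ locally bounded and $\int(\gamma^r\wedge1)\,d\lambda<\infty$.

**Assumption (K-$v$),** $v\in(0,1/2]$. Up to localization, $\mathbb E|\sigma_{\tau+s}-\sigma_\tau|^2\le Ks^{2v}$ for all bounded stopping times $\tau$ and all $s\le1$.

**Assumption (M).** We have $X=X'+X''$, where $X''$ is an adapted step process with finitely many jumps on bounded intervals. There are a càdlàg adapted process $V$, with values in a Polish space, and a Borel kernel $Q$ such that $(X'_{\tau+s}-X'_\tau)_{s\ge0}$ has conditional law $Q(\tau,V_\tau;\cdot)$ given $\mathcal F_\tau$, for every bounded stopping time $\tau$. We write (M$_0$) when $X''=0$.

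Assumption (K-$v$) follows from its namesake in [13]; see Section 8.2 there. In (M) no regularity of $Q$ is required, and the jumps of $X''$ may have arbitrary sizes and intensities. For one-factor models, such as the Heston model with jumps in price and volatility, one can take $V=c$. For a rough volatility driven by Brownian motions, $V_t$ can be their path stopped at $t$, which is continuous in $t$.

## 3. Limit theorems for rules evaluated at a jump time.

**Theorem 3.1.** *Let $S$ be an Itô time and $B\subset\{S\le1\}$ an event. There is a predictable process $g\ge0$ such that*

$$\mathbb E(1_BU_S)=\mathbb E\int_0^1g_tU_t\,dt\quad\text{for all bounded predictable }U.\tag{3.1}$$

*If $S$ is neutral on $B$, then*

$$\sup_\psi\Big|\mathbb E(1_B\psi(S))-\mathbb E\int_0^1g_t\psi(t)\,dt\Big|\to0.\tag{3.2}$$

The next result relates neutrality to the absence of common jumps.

**Proposition 3.2.** *Let $S$ be an Itô time.*

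*(a) Under (M), for each of the three schemes and any window size, $S$ is neutral on $\{S\le1,\ V_S=V_{S-}\}$. Under (M$_0$) we even have $M^\psi_S=M^\psi_{S-}$ a.s. on this set.*

*(b) Under (H-$r$), (K-$v$) and (O-2), $S$ is neutral on $\{S\le1,\ \Delta c_S=0\}$, provided*

$$k_n=O(n^\rho),\qquad\rho<\frac{2v}{1+2v}\wedge\Big(1-\frac r2\Big).$$

The range in (b) contains that of Theorems 4.1 and 4.2 of [13]. Some condition of this kind cannot be avoided.

**Proposition 3.3.** *Assume (O-1). Suppose that tests $\Phi_n$ satisfy $\limsup_n\mathbb E(\Phi_n\mid S_1\le1)\le\alpha$ in every model with (H-0), $\mathbb P(S_1\le1)>0$ and a continuous positive volatility. For each $\varepsilon>0$ there is then a model with (H-0), in which $\Delta c_{S_1}\ne0$ a.s. and $\limsup_n\mathbb E(\Phi_n\mid S_1\le1)\le\alpha+\varepsilon$.*

## 4. Construction of the tests.

### 4.1. Preliminaries.

A test is a statistic with values in $[0,1]$, read as a probability of rejection. As in [13], hypotheses are subsets of $\Omega$, and size and power are computed conditionally on their subsets. We fix a level $\alpha$ and a target power $\beta$, with $0<\alpha<\beta<1$.

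The alternatives are described by a finite set $\Theta_n\subset\mathbb R\setminus\{0\}$ and Markov kernels $R_\theta$ acting on the forward window. We call these kernels *reactions*, and $R_0$ is the identity. There are two main examples.

- The *additive* reaction, for $\theta>0$, adds the increments of an independent Brownian motion with variance $\theta$. It corresponds to a jump of size $\theta$ in $c$.
- The *multiplicative* reaction multiplies the window by $e^{\theta/2}$. Under (O-1) it corresponds to a jump of size $\theta$ in $\log c$.

For a rule $\psi$, define the rule

$$\psi^\theta_i=\int\psi_i(\omega,y)\,R_\theta(Y_i^+,dy).$$

Then $\mathbb E(\psi^\theta(S)\mid B)$ is the power of $\psi$ when the reaction $\theta$ takes place at $S$.

A *library* $\mathcal L_n$ is a finite nonempty set of observable rules. Our only requirement is

$$\eta_n:=(\ell_n\log d_n)^{1/4}\to0,\qquad d_n=(|\mathcal L_n|+1)(|\Theta_n|+2).\tag{4.1}$$

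### 4.2. The rule.

Once $Y_i^+$ has been observed, we know the *table* $y_i=(\phi_i^\theta)$, indexed by $\phi\in\mathcal L_n$ and $\theta\in\Theta_n\cup\{0\}$. It belongs to a unit cube $\mathcal Y$ of dimension at most $d_n$. We forecast this table and act as if the forecast were correct. Ties below are broken in a fixed order.

Let $f\in\mathcal Y$ be a forecast and let $u\in\{|\theta|:\theta\in\Theta_n\}$. Call $\phi$ *adequate at $u$* if

$$f(\phi,0)\le\alpha,\qquad f(\phi,\theta)\ge\beta\ \text{ whenever }|\theta|\ge u.$$

Let $u_f$ be the least $u$ at which some member $\phi_f$ is adequate, and set

$$\psi^f(y,\theta)=1-\frac{1-\alpha}{1-f(\phi_f,0)}\big(1-y(\phi_f,\theta)\big).$$

This is the rule $\phi_f$, with enough random rejections added to bring its forecast size to $\alpha$. If no member is ever adequate, put $u_f=\infty$ and $\psi^f\equiv\alpha$.

The forecast is checked by the functions

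$$G_\pm(f,y)=\pm\big(\psi^f(y,0)-\alpha\big),\qquad G_\theta(f,y)=1_{\{u_f\le|\theta|\}}\big(\beta-\psi^f(y,\theta)\big),$$

$$G_{\phi,u}(f,y)=\begin{cases}0,&\text{if }u_f\le u,\\ \alpha-y(\phi,0),&\text{if }u_f>u\text{ and }f(\phi,0)>\alpha,\\ y(\phi,\theta')-\beta,&\text{otherwise.}\end{cases}$$

In the last case $\theta'$ is the first element with $|\theta'|\ge u$ and $f(\phi,\theta')<\beta$. It exists because $\phi$ is not adequate at $u$. Denote all these functions by $G_j$; there are at most $d_n$ of them.

Cut the indices $k<i\le n-k$ into consecutive *epochs* of $m_n(2k+1)$ indices, where $m_n=\lceil\eta_n^{-2}\log d_n\rceil$. Split each epoch into *runs*, which are its residue classes modulo $2k+1$. At index $i$ we proceed as follows.

1. Take probability weights $p_j$ proportional to $\exp(\eta_n\sum_{i'}\overline G_{j,i'})$, where $i'$ ranges over the earlier indices of the same run. Put $G=\sum_jp_jG_j$.
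2. Start from $f_1=0$, and let $f_{l+1}$ be the Euclidean projection on $\mathcal Y$ of $f_l+\eta_n\nabla_yG(f_l,\cdot)$. Let $P_i$ be the empirical law of the first $\lceil d_n/\eta_n^2\rceil$ iterates.
3. Set
$$\widehat\psi_i=\int\psi^f(y_i,0)\,P_i(df),\qquad\overline G_{j,i}=\int G_j(f,y_i)\,P_i(df).$$

For the remaining indices put $\widehat\psi_i=\alpha$ and $\overline G_{j,i}=0$. The law $P_i$ depends only on $Y_1,\dots,Y_{i-k-1}$, so $\widehat\psi$ is an observable rule.

We add a term which ensures consistency. Let $z_i$ be a real function of $Y_i$. Under (O-1) and (O-2) we take $z_i=Y_i/\sqrt{\Delta_n}$. Under (O-3) we take $\sqrt n$ times the difference between the means of the last $n$ and the first $n$ observations of the cell. Set

$$C_i^\pm(m)=\frac1m\sum_{j=1}^m\cos z_{i\pm j},\qquad D_i=|C_i^+(k)-C_i^-(k)|.$$

With $k'=\lceil\sqrt{kn}\rceil$, define for $k'+k<i\le n-k$

$$\chi_i=1\Big\{D_i>2\Big(\ell_n\vee\max_{i-k'\le j<i-k}D_j\Big)\Big\},$$

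and put $\chi_i=0$ otherwise. Our rule is $\psi^*=\widehat\psi\vee\chi$.

### 4.3. Level and consistency.

Let $\widehat I_n$ be a set of indices computed from the observations. We suppose that, with probability tending to 1, it is the set of cells containing the times $S_q\le1$. Such a set exists in our three schemes if a.s. no jump has absolute size exactly $a$:

- under (O-1) and (O-2), take $\{i:|Y_i|>a\}$;
- under (O-3), take $\{i\ge2:|\overline X_i-\overline X_{i-1}|>a\}$, where $\overline X_i$ is the mean of the last $\lfloor n^{3/4}\rfloor$ observations of cell $i$.

When $|\widehat I_n|=N\ge1$, build $\psi^*$ at level $\alpha_N=1-(1-\alpha)^{1/N}$ and set

$$\Phi_n=1-\prod_{i\in\widehat I_n}(1-\psi^*_i).$$

**Theorem 4.1.** *Assume (4.1).*

*(i) For every data sequence, $\sup_{t\le1}|\int_0^t(\psi^*(s)-\alpha)\,ds|\le K\eta_n$, with $K$ an absolute constant.*

*(ii) Let $B\subset\{S_1\le1\}$ have positive probability, and let each $S_q$ be neutral on $B\cap\{S_q\le1\}$. Then $\mathbb E(\Phi_n\mid B)\to\alpha$.*

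*(iii) Under (H-2) and any of the three schemes, $\Phi_n\to1$ in probability on the set where $\Delta c_{S_q}\ne0$ for some $S_q\le1$.*

### 4.4. Comparison with all competitors.

We now come to the main result. It concerns the power at one jump; the test $\Phi_n$ rejects whenever one of its components does. Write $\mathcal G_i=\mathcal F_{(i-k-1)\Delta_n}$ for the information available when the backward window opens.

**Theorem 4.2.** *Assume (4.1), and let the Itô time $S$ be neutral on $B$, with $\mathbb P(B)>0$. Take $\alpha'<\alpha$, $\beta'>\beta$, and any sequences $\phi=\phi^{(n)}\in\mathcal L_n$ and $u_n>0$. Let $\Lambda_n$ be the union of the cells $I_i$, $k<i\le n-k$, for which*

$$\mathbb E(\phi_i\mid\mathcal G_i)\le\alpha',\qquad\min_{\theta\in\Theta_n,\,|\theta|\ge u_n}\mathbb E(\phi_i^\theta\mid\mathcal G_i)\ge\beta'.\tag{4.2}$$

*If $\mathbb P(B\cap\{S\notin\Lambda_n\})\to0$, then*

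$$\liminf_n\ \min_{\theta\in\Theta_n,\,|\theta|\ge u_n}\mathbb E\big(\psi^{*\theta}(S)\mid B\big)\ge\beta.\tag{4.3}$$

*The hypothesis on $\Lambda_n$ holds in particular if $\mathbb P(t\in\Lambda_n)\to1$ for almost every $t\in(0,1)$.*

The rule $\psi^*$ does not depend on the model, on $\phi^{(n)}$, on $u_n$, or on $\alpha'$ and $\beta'$. The last two can be arbitrarily close to $\alpha$ and $\beta$, which is why sharp constants are preserved. The theorem holds equally along any subsequence.

Condition (4.1) cannot be weakened.

**Theorem 4.3.** *Assume (O-1), and let $d_n'$ be integers with $\limsup_n\ell_n\log d'_n>0$. Along a subsequence, there are a single multiplicative reaction $\theta_n$, libraries with at most $d'_n$ members, and a family of models with the following properties.*

*(i) Each model satisfies (H-0), and (M$_0$) with $V$ constant. It also satisfies the hypothesis on $\Lambda_n$ in Theorem 4.2, with $S=S_1$, $B=\{S_1\le1\}$ and $u_n=\theta_n$.*

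*(ii) No sequence of tests, even one using all the data, has in each of these models asymptotic size at most $\alpha$ and asymptotic power at least $\beta$ against $\theta_n$, conditionally on $B$.*

### 4.5. Jumps of all sizes.

Under (M$_0$) the cutoff $a$ can be removed, whatever the jump activity.

**Theorem 4.4.** *Assume (H-2), (M$_0$) and (O-1). Let $\Xi_n=1$ if $\chi_i=1$ for some $i$ with $|Y_i|>\ell_n^{1/20}$, and $\Xi_n=0$ otherwise. In probability, $\Xi_n\to0$ on the set where $X$ and $V$ have no common jump in $[0,1]$, and $\Xi_n\to1$ on the set where $X$ and $c$ have one.*

On the first of these sets, intersected with $\{S_1\le1\}$, the test $\Phi_n\vee\Xi_n$ therefore has exact asymptotic level $\alpha$. It is consistent against any common jump. When $V=c$, the test $1-\Xi_n$ for the opposite null hypothesis has asymptotic size 0 and power 1.

### 4.6. Practical aspects.

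The decision about a jump in cell $i$ is available after cell $i+k$. Given the tables, the number of operations is polynomial in $n$ and $d_n$. For large libraries our results should be read as existence theorems. The bound $\eta_n$ decreases slowly when the window is long, and we make no claim about finite samples.

The proof of Theorem 4.1(ii) uses only part (i). Any simpler rule with the right rejection frequency along every path therefore has the same exact level. Scheduled announcements are not Itô times and are not covered.

## 5. Three consequences.

In this section $k_n=\lfloor n/\log^3n\rfloor$ and $|\Theta_n|\le2n$. Then (4.1) allows any library with $\log|\mathcal L_n|=O(\log^2n)$. In particular, countably many libraries of polynomial size can be merged, by including more of them as $n$ grows. Enlarging a library within this bound preserves each conclusion below.

### 5.1. Parametric models.

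For $\vartheta$ in a bounded subset of a Euclidean space, let $\mathcal M_n(\vartheta)$ be a set of laws for the two-sided window $(Y_{i-k},\dots,Y_{i-1},Y_i^+)$. In a Markov model these would be the laws obtained from the possible initial states. We suppose that, for some $K$, each law in $\mathcal M_n(\vartheta)$ is within total variation distance $n^K|\vartheta-\vartheta'|^{1/K}$ of a law in $\mathcal M_n(\vartheta')$.

Let $u_n(\vartheta,\alpha',\beta')$ be the least $u\in\{|\theta|:\theta\in\Theta_n\}\cup\{\infty\}$ for which *some* Borel test on the window has size at most $\alpha'$, and power at least $\beta'$ for all $|\theta|\ge u$, throughout $\mathcal M_n(\vartheta)$.

**Theorem 5.1.** *There is a library of polynomial size with the following property, for all $\vartheta$, $\alpha'<\alpha$ and $\beta'>\beta$. Let $S$ be neutral on $B$, with $\mathbb P(B)>0$. Suppose that, with probability tending to 1 given $B$, it falls in a cell $I_i$ whose window has $\mathcal G_i$-conditional law in $\mathcal M_n(\vartheta)$. Then (4.3) holds with $u_n=u_n(\vartheta,\alpha',\beta')$.*

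So one test does as well as the best window test that knows the parameter, in countably many parametric families at once. It keeps its level when all these families are wrong.

### 5.2. Unknown smoothness, with jumps and noise.

**Assumption (R-$v$),** $v\in(0,1]$. Assumption (H-2) holds. Up to localization, $X$ is the sum of an adapted step process and $\int b'dt+\int\sigma dW+\delta'\star(\mu-\nu)$, where $b'$, $\sigma$ and $\|\delta'_t\|_{L^2(\lambda)}$ are bounded and

$$\mathbb E\big(|\sigma_t-\sigma_s|^2+\|\delta'_t-\delta'_s\|^2_{L^2(\lambda)}\big)\le K|t-s|^{2v}.$$

**Theorem 5.2.** *Take additive reactions with $\Theta_n=\{j/n:1\le j\le n\}$. Let the library contain the rules $1\{C_i^-(m)-C_i^+(m)>j/n\}$ for $m\le k$ and $j\le n$. Assume (R-$v$) and any of the three schemes, and let $S$ be neutral on $B$, with $\mathbb P(B)>0$. Then (4.3) holds whenever $u_n\le1$ and $u_nn^{v/(2v+1)}\to\infty$.*

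In terms of the total number $N$ of observations, the rate is $N^{-v/(2v+1)}$ without noise and $N^{-v/(4v+2)}$ with noise. The limit theorems of [13] and [5] require exponents strictly below these, and a bandwidth chosen according to $v$. They also impose a bound on the exponent that tends to 0 as $r\to2$. Here $v$ is unknown and $r$ plays no role. In exchange, (R-$v$) asks for some time regularity of the small jumps, which any Lévy component has.

### 5.3. The sharp constant under fractional volatility.

Assume (O-1). Let $X$ be the sum of $\int\sqrt c\,dW$ and a Poisson process with first jump time $S$, where

$$c_t=c_0e^{Z_t},\qquad Z_t=\frac{\xi}{\Gamma(H+1/2)}\int_{\mathbb R}\big((t-s)_+^{H-1/2}-(-s)_+^{H-1/2}\big)dW'_s .$$

Here $H\in(0,1)$, $\xi>0$ and $c_0>0$ are constants. The three driving processes are independent and generate the filtration. Let $\mathbb E_\theta$ denote expectation given $S\le1$, when $c$ is multiplied by $e^\theta$ from time $S$ on.

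With $U$ standard normal, define $z_\alpha,u_*>0$ by $\mathbb P(|U|>z_\alpha)=\alpha$ and $\mathbb P(|U+u_*|>z_\alpha)=\beta$. Put

$$p=2H+1,\qquad\Sigma=p\sin(\pi/p)\,2^{1-1/p}\xi^{2/p},\qquad s_n=u_*\sqrt\Sigma\;n^{-H/p}.$$

Let $Q_{i,j}$ and $Q_{i,-j}$ be the sums of squared returns over the $j$th block of $m$ cells after and before cell $i$. Our library consists of the rules

$$1\{|T_i|>x\},\qquad T_i=\sum_{j=1}^Jw_j\log\frac{Q_{i,j}}{Q_{i,-j}},$$

where $J\le\log n$, $mJ\le k$, $\sum_jw_j=1$, and $x$ and the $w_j$ are multiples of $1/n$ in $[-n,n]$. Its logarithmic size is $O(\log^2n)$. We use multiplicative reactions with $\Theta_n=\{j/n:1\le|j|\le n\}$.

**Theorem 5.3.** *For all $H$, $\xi$, $c_0$ and $\varepsilon\in(0,1)$, the following hold.*

*(i) We have $\mathbb E_0\psi^*(S)\to\alpha$, and*
$$\liminf_n\ \min_{\theta\in\Theta_n,\,|\theta|\ge(1+\varepsilon)s_n}\mathbb E_\theta\psi^*(S)\ge\beta.$$

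*(ii) Let $\Phi_n$ be any tests, which may use all the data as well as $H$, $\xi$, $c_0$ and $S$. If $\limsup_n\mathbb E_0\Phi_n\le\alpha$, then*
$$\limsup_n\ \min_{\theta=\pm(1-\varepsilon)s_n}\mathbb E_\theta\Phi_n<\beta.$$

For $H=1/2$ we find $\Sigma=2\sqrt2\,\xi$, which corresponds to exponential weights as in [8]. When the time of the volatility jump is unknown, the detection rate carries an additional logarithm [3].

## 6. Conclusion.

The level of a test at a price jump can be obtained from the randomness of the jump time, with no limit law for the test statistic. The statistic can then be learned from the path. Under the complexity condition (4.1), which is sharp, the resulting test detects jumps as small as any member of its library does in the true model.

## 7. Proofs.

### 7.1. Preliminaries.

The letter $K$ denotes a constant that may change from line to line. When proving convergence in probability under (H-$r$), we may assume by localization that $b$, $\sigma$, $\Gamma$ and $\gamma$ are bounded ([12], Section 4.4).

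For $\varepsilon\in(0,1]$, the process $\widetilde X=X-X_0-\int\sigma dW$ is then the sum of three terms:

- the jumps with $\gamma>\varepsilon$, which arrive at rate at most $K\varepsilon^{-r}$;
- the compensated jumps with $\gamma\le\varepsilon$;
- a drift whose density is bounded by $K\varepsilon^{-(r-1)^+}$.

Since $2(r-1)^+\le r$, it follows that

$$\mathbb E\Big(1\wedge\frac{|\Delta_j^n\widetilde X|^2}{\Delta_n}\Bigm|\mathcal F_{(j-1)\Delta_n}\Big)\le K\Big(\Delta_n\varepsilon^{-r}+\int_{\{\gamma\le\varepsilon\}}\gamma^2d\lambda\Big).\tag{7.1}$$

The right side is at most $K\Delta_n^{1-r/2}$ for $\varepsilon=\sqrt{\Delta_n}$. It tends to 0 for $r=2$ and $\varepsilon=\Delta_n^{1/4}$. The same bound holds if $\widetilde X$ is integrated against a deterministic function bounded by 1.

**Lemma 7.1.** *Let $U^n$ be measurable processes with $|U^n|\le1$ and $\int_s^tU^n\le\varepsilon_n$ for all $s<t\le1$, where $\varepsilon_n\to0$ is deterministic. If $g\ge0$ and $\mathbb E\int_0^1g<\infty$, then $\limsup_n\mathbb E\int_0^1gU^n\le0$.*

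*Proof.* Let $g^{(q)}$ be obtained by averaging $g$ over the dyadic intervals of length $2^{-q}$. Then $\mathbb E\int g^{(q)}U^n\le2^q\varepsilon_n\mathbb E\int g$, and $g^{(q)}\to g$ in $L^1(\mathbb P\otimes dt)$. ∎

In all three schemes we can write

$$z_j=\Delta_n^{-1/2}\int_{I_j}\varpi_n(s)\,dX_s+e_j.$$

The deterministic weight $\varpi_n$ takes values in $[0,1]$ and repeats itself from cell to cell. Its mean square $\overline\varpi_n$ tends to $\overline\varpi$, which is $1$ under (O-1) and (O-2), and $1/3$ under (O-3). The $e_j$ are i.i.d., symmetric and asymptotically normal, possibly degenerate. Hence $\kappa_n=\mathbb E\cos e_j\to\kappa>0$.

**Lemma 7.2.** *Assume (H-2). Let $m\le k$ with $m/\log n\to\infty$, let $h_n\to0$, and let $\tau\in(0,1)$ be a random time. The average of $\cos z_j$ over $m$ consecutive cells converges in probability to $\kappa e^{-\overline\varpi c_\tau/2}$, uniformly over the blocks contained in $(\tau,\tau+h_n]$. The same holds on $[\tau-h_n,\tau)$ with $c_{\tau-}$.*

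*Proof.* Put $x_j=\Delta_n^{-1/2}\int_{I_j}\varpi_n\sigma\,dW$ and $\overline c_j=\Delta_n^{-1}\int_{I_j}\varpi_n^2c\,ds$. By the exponential martingale, the variables $\cos(x_j+e_j)e^{\overline c_j/2}-\kappa_n$ are bounded martingale differences. By (7.1), the conditional means of $2\wedge|z_j-x_j-e_j|$ tend to 0 uniformly.

Azuma's inequality and a union bound over at most $n$ blocks show that the block averages of both arrays tend to 0 uniformly, in probability. Finally, $\overline c_j$ tends uniformly to $\overline\varpi c_\tau$ on the right of $\tau$, and to $\overline\varpi c_{\tau-}$ on the left. ∎

We also justify the sets $\widehat I_n$ of Section 4.3. Under (O-1) and (O-2) the claim follows from the càdlàg property of $X$, since the errors vanish uniformly. Under (O-3), the fourth moment of the error in $\overline X_i$ is $O(n^{-3/2})$, so these errors also vanish uniformly. Each $S_q$ has a density, so with probability tending to 1 it avoids the averaging zones, whose total length tends to 0. The càdlàg property again gives the claim.

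### 7.2. Proof of Theorem 3.1.

On the predictable $\sigma$-field, the measure $U\mapsto\mathbb E(1_BU_S)$ is dominated by

$$U\mapsto\mathbb E(1_{\{S\le1\}}U_S)=\mathbb E\int_0^1U_t\lambda^S_t\,dt.$$

The Radon–Nikodym theorem gives (3.1).

Let $B_t=\mathbb P(B\mid\mathcal F_t)$, and set $\psi(S)=0$ on $\{S>1\}$. The variable $\psi(S)$ is $\mathcal F_{S+2\ell_n}$-measurable, and $M_S^\psi=\mathbb E(\psi(S)\mid\mathcal F_S)$ on $\{S\le1\}$. Therefore

$$\big|\mathbb E\big(1_B(\psi(S)-M^\psi_S)\big)\big|\le\mathbb E\big(1_{\{S\le1\}}|B_{S+2\ell_n}-B_S|\big).$$

The right side tends to 0 by right continuity, and it does not depend on $\psi$. By neutrality we may next replace $M^\psi_S$ by $M^\psi_{S-}$, again uniformly in $\psi$. Finally, (3.1) gives

$$\mathbb E(1_BM^\psi_{S-})=\mathbb E\int_0^1g_tM^\psi_{t-}dt=\mathbb E\int_0^1g_tM^\psi_tdt=\mathbb E\int_0^1g_t\psi(t)\,dt.$$

Here we used that $M^\psi$ has countably many jumps and that $g_t$ is $\mathcal F_t$-measurable. ∎

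### 7.3. Proof of Propositions 3.2 and 3.3.

*Proof of Proposition 3.2.* In case (b) put $V=c$. In both cases we construct a predictable function $\Psi_t(\omega,x)$ and processes $\mathcal E_n\in[0,1]$, the latter not depending on $\psi$, such that for every stopping time $0<\tau\le1$,

$$|M_\tau^\psi-\Psi_\tau(V_\tau)|\le\mathbb E(\mathcal E_n(\tau)\mid\mathcal F_\tau),\qquad\mathcal E_n(\tau)\xrightarrow{\mathbb P}0.\tag{7.2}$$

This suffices. Indeed, (7.2) with $\tau=S\wedge1$ controls $M_S^\psi-\Psi_S(V_S)$. With deterministic times it gives

$$\mathbb E\big(1_{\{S\le1\}}|M^\psi_{S-}-\Psi_S(V_{S-})|\big)=\int_0^1\mathbb E\big(\lambda_t^S|M_t^\psi-\Psi_t(V_t)|\big)dt\le\int_0^1\mathbb E\big(\lambda^S_t\mathcal E_n(t)\big)dt\to0.$$

On $\{V_S=V_{S-}\}$ the two values of $\Psi_S$ coincide.

(a) For $t\in I_i$, let $\Psi_t(\omega,x)$ be the integral of $\psi_i(\omega,\cdot)$ against the law of the forward window produced by $Q(t,x;\cdot)$ and independent errors. Then (7.2) holds with $\mathcal E_n(\tau)$ the indicator that $X''$ jumps in $(\tau,\tau+2\ell_n]$. Under (M$_0$) this indicator vanishes, which gives the exact equality.

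(b) Let $\Psi_t(\omega,x)$ be the integral of $\psi_i(\omega,\cdot)$ against the law of $k$ independent centered normal variables with variance $\Delta_n(x+\log^{-2}n)$. The total variation distance between $\mathcal N(y,s^2I)$ and $\mathcal N(y',s^2I)$ is at most $|y-y'|/s$. Integrating out the $\zeta^n_j$ first, we get the inequality in (7.2) with

$$\mathcal E_n(\tau)^2=1\wedge\frac{\log^2n}{\Delta_n}\sum_{j=i+1}^{i+k}(\Delta_j^nX-\sigma_\tau\Delta_j^nW)^2,\qquad\tau\in I_i.$$

After localization, (K-$v$) and (7.1) yield

$$\mathbb E\,\mathcal E_n(\tau)^2\le Kk(\ell_n^{2v}+\Delta_n^{1-r/2})\log^2n,$$

which tends to 0 by the condition on $\rho$. ∎

*Proof of Proposition 3.3.* Let $S$ be exponential and independent of $W$, and let $X_t=\int_0^t\sqrt{c_s}\,dW_s+2a1_{\{t\ge S\}}$. On $[0,1]$ take $\log c_t=f((t-S)^+)$, and put $p_n(f)=\mathbb E(\Phi_n\mid S\le1)$. Given $S$ the returns are independent and Gaussian. So, by Scheffé's lemma, $p_n$ is continuous under bounded pointwise convergence of $f$.

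Consider the Banach space of continuous $f$ on $[0,1]$ with $f(0)=0$. It is covered by the closed sets $\{f:\sup_{n\ge N}p_n(f)\le\alpha+\varepsilon\}$, $N\ge1$. By Baire's theorem, one of them contains a closed ball, with center $f_0$ and radius $\eta>0$.

This ball contains $f_0(s)+\eta(1\wedge ms)$ for all $m$. Letting $m\to\infty$, we get the bound $\alpha+\varepsilon$ for all $n\ge N$ in the model with $\log c_t=f_0((t-S)^+)+\eta1_{\{t\ge S\}}$. ∎

### 7.4. The pathwise bound.

**Lemma 7.3.** *For every data sequence, every $j$ and all $s<t\le1$, we have $\int_s^t\overline G_j(x)\,dx\le K\eta_n$.*

*Proof.* Write $\eta=\eta_n$ and $d=d_n$; we may assume $\eta\le1$. By their definitions, the $G_j$ take values in $[-1,1]$, are affine in $y$ with gradient of norm at most 1, and satisfy $G_j(f,f)\le0$. The mixture $G$ has the same properties.

Let $v_l=\nabla_yG(f_l,\cdot)$. As in [19], for every $y\in\mathcal Y$,

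$$G(f_l,y)\le\langle v_l,y-f_l\rangle\le\frac{|y-f_l|^2-|y-f_{l+1}|^2}{2\eta}+\frac\eta2.$$

We average over $l\le\lceil d/\eta^2\rceil$ and use $|y-f_1|^2\le d$. This gives $\int G(f,y)P_i(df)\le\eta$ for all $y$. In particular $\sum_jp_j\overline G_{j,i}\le\eta$.

Since $e^x\le1+x+x^2$ for $|x|\le1$, the potential $\sum_j\exp(\eta\sum_{i'}\overline G_{j,i'})$ grows by a factor at most $1+2\eta^2$ at each step of a run. Its initial value is at most $d$. Over a complete run we thus have

$$\sum_i\overline G_{j,i}\le\eta^{-1}\log d+2\eta m_n\le3\eta m_n.$$

So the average of $\overline G_j$ over a complete epoch is at most $3\eta$. An interval meets at most two epochs that are incomplete or only partly covered, and each has length at most $3\ell_nm_n\le6\eta^2$. ∎

### 7.5. Proof of the results on the tests.

*Proof of Theorem 4.1.* (i) Lemma 7.3 for $G_\pm$ gives the bound for $\widehat\psi$. Next, consider $k'$ consecutive indices and one residue class modulo $k+1$. Along the indices of this class with $\chi_i=1$, the value of $D_i$ at least doubles each time, and it stays in $(2\ell_n,2]$. There are thus at most $\log_2(2/\ell_n)$ such indices. Hence

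$$\int_0^1\chi(t)\,dt\le K\sqrt{\ell_n}\log(2/\ell_n)\le K\eta_n.\tag{7.3}$$

(ii) We may assume that the number of times $S_q\le1$ equals a fixed $N$ on $B$. Let $\psi^*$ be the rule at level $\alpha_N$, and put $\Pi_q=\prod_{l\le q}(1-\psi^*(S_l))$, with $\Pi_0=1$ and $S_0=0$. For $q\le N$, the variable

$$\pi_i=\Pi_{q-1}1_{\{S_{q-1}\le(i-k-1)\Delta_n\}}$$

is $\mathcal F_{(i-1)\Delta_n}$-measurable. So $\pi$ and $\pi\psi^*$ are rules. On $B$ we have $\pi(S_q)=\Pi_{q-1}$ for all large $n$. Theorem 3.1 at $S_q$ gives

$$\mathbb E\big(1_B\Pi_{q-1}(\psi^*(S_q)-\alpha_N)\big)=\mathbb E\int_0^1g_t\pi(t)(\psi^*(t)-\alpha_N)\,dt+o(1).$$

Each path of $\pi$ is a constant in $[0,1]$ times the indicator of an interval. By (i) and Lemma 7.1, applied with both signs, the right side tends to 0. Induction on $q$ yields

$$\mathbb E(1_B\Pi_N)\to(1-\alpha_N)^N\mathbb P(B)=(1-\alpha)\mathbb P(B).$$

Finally, $\Phi_n=1-\Pi_N$ on $B$ outside a set of vanishing probability.

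(iii) We have $S_q\ne1$ a.s. Let $i$ be the cell of $S_q<1$. By Lemma 7.2, in probability,

$$D_i\to\kappa\big|e^{-\overline\varpi c_{S_q}/2}-e^{-\overline\varpi c_{S_q-}/2}\big|,\qquad\max_{i-k'\le j<i-k}D_j\to0.$$

For the second limit, note that these $D_j$ use only cells in a shrinking left neighborhood of $S_q$. So $\chi_i\to1$ in probability on $\{\Delta c_{S_q}\ne0\}$. ∎

*Proof of Theorem 4.2.* We may assume that $u_n$ is one of the numbers $|\theta|$, $\theta\in\Theta_n$. Let $g$ be as in Theorem 3.1. The set $\Lambda_n$ is predictable, so (3.1) gives

$$\mathbb E\int_0^1g_t1_{\{t\notin\Lambda_n\}}dt=\mathbb P(B\cap\{S\notin\Lambda_n\}).\tag{7.4}$$

This proves the last assertion of the theorem, by dominated convergence. The first and last $k$ cells contribute $o(1)$ to all integrals below, and we ignore them.

*Step 1.* Put $\pi_i=P_i(\{f:u_f>u_n\})$. We show that

$$\mathbb E\int_0^1g_t\pi(t)\,dt\to0.\tag{7.5}$$

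Write $A_i=\overline G_{j,i}$ for the index $j=(\phi^{(n)},u_n)$, and let $A'_i=\mathbb E(A_i\mid\mathcal G_i)$. Lemmas 7.1 and 7.3 give $\limsup_n\mathbb E\int gA\le0$.

For $t\in I_i$, the $\sigma$-field $\mathcal G_i$ contains $\mathcal F_{(t-2\ell_n)^+}$. Since $g_t$ is $\mathcal F_{t-}$-measurable, martingale convergence gives

$$\Big|\mathbb E\int_0^1g_t(A(t)-A'(t))\,dt\Big|\le2\int_0^1\mathbb E\big|g_t-\mathbb E(g_t\mid\mathcal F_{(t-2\ell_n)^+})\big|\,dt\to0.$$

Hence $\limsup_n\mathbb E\int gA'\le0$.

The law $P_i$ is $\mathcal G_i$-measurable and $G_j$ is affine in $y$. Therefore

$$A'_i=\int G_j\big(f,\mathbb E(y_i\mid\mathcal G_i)\big)P_i(df).$$

Let $\varepsilon=(\alpha-\alpha')\wedge(\beta'-\beta)$. Under (4.2), the integrand is at least $\varepsilon$ when $u_f>u_n$, and it vanishes otherwise. Thus

$$A'(t)\ge\varepsilon\pi(t)-2\cdot1_{\{t\notin\Lambda_n\}}.$$

Together with (7.4), this proves (7.5).

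*Step 2.* Take any $\theta=\theta_n\in\Theta_n$ with $|\theta_n|\ge u_n$. The law $P_i$ does not depend on the forward window, and $\psi^f$ is affine in $y$. Hence

$$\psi_i^{*\theta}\ge\widehat\psi_i^{\,\theta}=\int\psi^f(y_i,\theta)P_i(df)\ge\beta(1-\pi_i)-\overline G_{\theta,i}.$$

By (7.5) and Lemmas 7.1 and 7.3,

$$\liminf_n\mathbb E\int_0^1g_t\psi^{*\theta_n}(t)\,dt\ge\beta\,\mathbb E\int_0^1g_t\,dt=\beta\,\mathbb P(B).$$

Apply (3.2) to the rule $\psi^{*\theta_n}$. Since the sequence $\theta_n$ is arbitrary, (4.3) follows. ∎

*Proof of Theorem 4.3.* *Step 1: two Gaussian problems.* Let $u_0$ be such that the best level $\alpha$ test of $\mathcal N(0,1)$ against $\mathcal N(u_0,1)$ has power $\beta$. Let $\lambda_0$ be its critical likelihood ratio. Call the *value* of a testing problem the supremum over tests of

$$\text{power}-\lambda_0\times\text{size}.$$

Let $h(u)$ be the value for $\mathcal N(0,1)$ against $\mathcal N(u,1)$, so that $h(u_0)=\beta-\lambda_0\alpha$. Let $\widetilde h(u)$ be the value for $\mathcal N(eu,1)$ against $\mathcal N(eu+u,1)$, where $e$ is an unobserved fair bit. Both functions are continuous. Moreover $\widetilde h(u_0)<h(u_0)$, because the optimal critical regions for $e=0$ and $e=1$ are different half-lines.

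*Step 2: the models.* There is an integer $q\ge3$ such that $N_n=\lfloor1/(q\ell_n)\rfloor$ satisfies $4^{N_n}\le d'_n$ along a subsequence. Thin it so that $\sum_{m<n}N_m\le N_n$ and $\sum_{m>n}k_m^{-1/2}\le1/n$, with all indices in the subsequence.

For a number $u>u_0$ chosen below, put $\theta_n=u\sqrt{2/k_n}$. For each array of bits $e_{n,j}$ define the deterministic càdlàg volatility

$$\log c_t=\sum_n\theta_n\sum_{j=1}^{N_n}e_{n,j}1_{[(jq-1)\ell_n,\,jq\ell_n)}(t).$$

Let $X_t=\int_0^t\sqrt{c_s}\,dW_s+2aN_t$, where $N$ is an independent Poisson process.

For each value of the bits of stages up to $n$, compute the corresponding variances $v_j$ of the Brownian parts of the returns. Include in $\mathcal L_n$ the rule

$$1\Big\{\sum_{j=i+1}^{i+k}Y_j^2/v_j>k+z\sqrt{2k}\Big\}.$$

There are at most $4^{N_n}$ such rules. The later stages change $\log c$ by $O(1/n)$. So the rule with the true bits has conditional size and power tending to $\mathbb P(U>z)$ and $\mathbb P(U+u>z)$, with $U$ standard normal. Since $u>u_0$, we can choose $z$ so that these limits are below $\alpha$ and above $\beta$. This proves (i).

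*Step 3: the bound.* Suppose that tests as in (ii) exist, and draw the bits independently and fairly. By Fatou's lemma, the value of the resulting mixed problem has lower limit at least $h(u_0)$.

Fix a small $\varepsilon>0$. Reveal $N$ and all the bits, with one exception. If the forward window of $S_1$ starts within $\varepsilon\ell_n$ of some $(jq-1)\ell_n$, keep $e_{n,j}$ hidden. Given $B$, this happens with probability tending to $2\varepsilon/q$. A second Poisson jump in the window has vanishing probability.

When no bit is hidden, the value tends to $h(u)$. When one is hidden, the forward window and the interval carrying the bit differ by $O(\varepsilon k)$ cells. Moving the reaction to that interval changes the alternative by at most $K\sqrt\varepsilon$ in total variation. The value is then at most $\widetilde h(u)+K\sqrt\varepsilon+o(1)$. Both limits follow from the local asymptotic normality of the Gaussian scale family. Altogether,

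$$h(u_0)\le h(u)-\frac{2\varepsilon}q\big(h(u)-\widetilde h(u)-K\sqrt\varepsilon\big),$$

with $K$ uniform for $u$ near $u_0$. This is false if we first choose $\varepsilon$ small and then $u$ close to $u_0$. ∎

*Proof of Theorem 4.4.* At a common jump of $X$ and $c$, the return exceeds $a_n=\ell_n^{1/20}$ for large $n$. The proof of Theorem 4.1(iii) applies at that time, and gives the second claim.

For the first, put $\varepsilon=a_n^3$ and remove from $X$ the jumps with $\gamma>\varepsilon$. After localization, the increments of what remains have fourth moment at most $K(\Delta_n\varepsilon^2+\Delta_n^2+\Delta_n^4\varepsilon^{-4})$. The probability that one of them exceeds $a_n$ is at most

$$K(a_n^2+\Delta_na_n^{-4}+\Delta_n^3a_n^{-16})\to0.$$

So, with probability tending to 1, every cell with $|Y_i|>a_n$ contains a jump of $X$ at one of the times $\tau_l$ of the atoms of $\mu$ with $\gamma>\varepsilon$.

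These times form a Poisson process with rate at most $Ka_n^{-6}$. Proposition 3.2(a) and (7.3) give

$$\mathbb E\sum_{\tau_l\le1}\chi(\tau_l)1_{\{V_{\tau_l}=V_{\tau_l-}\}}\le\mathbb E\sum_{\tau_l\le1}M^\chi_{\tau_l-}\le Ka_n^{-6}\,\mathbb E\int_0^1\chi(t)\,dt\le K\ell_n^{1/5}\log(2/\ell_n).$$

This tends to 0. ∎

### 7.6. Proof of the results of Section 5.

*Proof of Theorem 5.1.* Take a net of the parameter set with mesh $n^{-K(K+1)}$. For each point $\vartheta'$ of the net, and all multiples $\alpha'',\beta''$ of $1/n$ in $[0,1]$, include one test attaining $u_n(\vartheta',\alpha'',\beta'')$. This library has polynomial size.

Markov kernels contract total variation. So passing between $\vartheta$ and its nearest net point $\vartheta'$ changes the worst size and the worst power of any test by at most $1/n$. Consequently there are grid values $\alpha''\le\alpha'+2/n$ and $\beta''\ge\beta'-2/n$ with $u_n(\vartheta',\alpha'',\beta'')\le u_n(\vartheta,\alpha',\beta')$.

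Throughout $\mathcal M_n(\vartheta)$, the corresponding member of the library has size at most $\alpha'+3/n$ and power at least $\beta'-3/n$. Theorem 4.2 applies. ∎

*Proof of Theorem 5.2.* Let $r_n=n^{-v/(2v+1)}$ and $m=\lfloor r_n^{-2}\rfloor$. Fix $t\in(0,1)$, let $i$ be its cell, and write $C^\pm=C_i^\pm(m)$. With probability tending to 1, the step process does not jump in the cells $j$ with $|j-i|\le m$.

Define $\widetilde z_j$ from $z_j$ by dropping the step process and the drift, and freezing $\sigma$ and $\delta'$ at time $(i-m-1)\Delta_n$. These variables are i.i.d. given the past at that time. By the Itô isometry and (R-$v$), dropping the drift and freezing cost at most $K(\sqrt{\Delta_n}+(m\Delta_n)^v)\le Kr_n$ in $L^1$. Therefore $C^--C^+=O_{\mathbb P}(r_n)$. By Lemma 7.2, $C^+$ has a positive limit in probability.

Choose multiples $x_n$ of $1/n$ with $r_n\ll x_n\ll u_n$, and let $\phi_i=1\{C^--C^+>x_n\}$. The event

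$$E_n=\big\{|C^--C^+|\le x_n,\ \ C^+(1-e^{-\overline\varpi_nu_n/2})\ge3x_n\big\}$$

has probability tending to 1. The reaction $\theta$ replaces $C^+$ by $e^{-\overline\varpi_n\theta/2}C^+$ plus a term which, given the data, is centered with variance at most $1/m$.

On $E_n$ we thus have $\phi_i=0$. By Chebyshev's inequality, we also have $\phi_i^\theta\ge1-1/(mx_n^2)$ there, for all $\theta\ge u_n$. Now $mx_n^2\to\infty$, and $\mathbb P(E_n^c\mid\mathcal G_i)\to0$ in probability. So $\mathbb P(t\in\Lambda_n)\to1$ for any $\alpha'\in(0,\alpha)$ and $\beta'\in(\beta,1)$, and Theorem 4.2 applies. ∎

*Proof of Theorem 5.3.* Put $h_n=n^{-1/p}$ and $r_n=h_n^H$, so that $nh_n=r_n^{-2}$. Let $F(x)=2+\xi^2|x|^{-p}$. Euler's beta integral gives

$$\frac1{2\pi}\int_{\mathbb R}\frac{dx}{x^2F(x)}=\frac1\pi\int_0^\infty\frac{x^{p-2}}{\xi^2+2x^p}\,dx=\frac1\Sigma.\tag{7.6}$$

For $w\in L^2$ with compact support and zero integral, set

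$$\|w\|_*^2=\operatorname{Var}\int w(s)Z_s\,ds+2\int w^2=\frac1{2\pi}\int|\widehat w|^2F.$$

Since $p<3$, convergence in $L^2$ of such functions, with a common bounded support, implies convergence in this norm.

*Step 1.* We show that the infimum of $\|w\|_*^2$ is $\Sigma$, over odd step functions with finitely many steps of equal length and $\int_0^\infty w=1$.

Identify an odd $w$ with its sine transform $\widetilde w$, in the space of odd functions of $L^2(F\,dx/2\pi)$. Then

$$\int_0^\infty w=\frac1{2\pi}\int\frac{\widetilde w(x)}x\,dx.$$

This is the scalar product of $\widetilde w$ with $1/(xF)$, whose squared norm is $1/\Sigma$ by (7.6). It remains to see that our functions are dense.

Suppose that $A$ is orthogonal to the transforms of all odd functions in $C_c^\infty$. These include the derivatives of all even functions in $C_c^\infty$. The even function $xA(x)F(x)$ is locally integrable and tempered because $p<3$. It annihilates the Fourier transform of every test function, so $A=0$. Finally, odd functions in $C_c^\infty$ are $L^2$ limits of odd step functions with a common support.

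*Step 2: proof of (i).* Assumption (M$_0$) holds with $V$ the stopped path of $W'$. So $S$ is neutral on $\{S\le1\}$. The level follows from Theorems 3.1 and 4.1(i) and Lemma 7.1.

Take $w$ as in Step 1, with $\|w\|_*^2<(1+\varepsilon)^2\Sigma$ and steps of length $b$. Put $m=\lfloor bnh_n\rfloor$, and choose admissible weights $w_j$ converging to the integrals of $w$ over its steps on $(0,\infty)$.

Fix $t\in(0,1)$, with cell $i$. With probability tending to 1 its window contains no Poisson jump. The returns there are $\zeta_l(\int_{I_l}c)^{1/2}$, where the $\zeta_l$ are i.i.d. standard normal and independent of $\mathcal G_i\vee\sigma(W')$. On the blocks used by $T_i$ we have $\sup|Z-Z_t|=O_{\mathbb P}(r_n)$. A Taylor expansion gives

$$\log\frac{Q_{i,\pm j}}{m\Delta_nc_t}=\frac1{m\Delta_n}\int_{\rm block}(Z_s-Z_t)\,ds+\frac1m\sum_{\rm block}(\zeta_l^2-1)+o_{\mathbb P}(r_n).$$

The second terms contribute to $T_i/r_n$ a variable with limit law $\mathcal N(0,2\int w^2)$. By self-similarity, the first terms contribute a Wiener integral with respect to $h_n^{-1/2}(W'_{t+h_ns}-W'_t)$. Its integrand converges in $L^2$, and its limiting variance is $\operatorname{Var}\int wZ$. The $\mathcal G_i$-measurable part involves only $s\le-\ell_n/h_n\to-\infty$, so it is negligible.

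Hence the conditional law of $T_i/r_n$ given $\mathcal G_i$ converges in probability to $\mathcal N(0,\|w\|_*^2)$. The convergence of the distribution functions is uniform. The reaction $\theta$ replaces $T_i$ by $T_i+\theta$.

Take a threshold equivalent to $z\|w\|_*r_n$, with $z$ slightly larger than $z_\alpha$. Then $\mathbb P(t\in\Lambda_n)\to1$ for $u_n=(1+\varepsilon)s_n$ and suitable $\alpha'<\alpha$, $\beta'>\beta$. Theorem 4.2 now gives (i). Indeed, the reaction produces the forward window of the model $\mathbb E_\theta$ unless that window contains a second Poisson jump.

*Step 3: proof of (ii).* Let $\varphi$ be smooth, equal to 0 near $-\infty$ and to 1 near $+\infty$. Put $\overline\varphi=1_{[0,\infty)}-\varphi$. For $\theta=\pm ur_n$, the log-volatility under the alternative is

$$\log c_0+Z^\theta_t+\theta\,\overline\varphi\Big(\frac{t-S}{h_n}\Big),\qquad Z_t^\theta=Z_t+\theta\,\varphi\Big(\frac{t-S}{h_n}\Big).$$

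Enlarge the experiment by revealing the Poisson process and $Z^\theta$. With probability tending to 1, the shift of $Z$ vanishes at time 0. Its squared Cameron–Martin norm is then $u^2I_1$, where

$$I_1=\frac1{2\pi\xi^2}\int|x|^{p-2}|\widehat{\varphi'}(x)|^2dx.$$

Given the revealed processes, the continuous parts of the returns are independent and Gaussian. The log-variance in cell $l$ is changed by a number $\pm ur_na_l$, where $a_l$ lies between the extreme values of $\overline\varphi((\cdot-S)/h_n)$ on that cell. Thus $r_n^2\sum_la_l^2\to\int\overline\varphi^2$.

Expanding the Gaussian densities, the log-likelihood ratio under $\theta=0$ is

$$\pm u\,\mathcal S_n-\tfrac12u^2I+o_{\mathbb P}(1),\qquad I=I_1+\tfrac12\int\overline\varphi^2,$$

where $\mathcal S_n$ converges in law to $\mathcal N(0,I)$. Apply the Neyman–Pearson lemma against the equal mixture of the two alternatives, and use contiguity ([17], Chapters 6 and 15). The upper limit of the average power is at most $\mathbb P(|U+u\sqrt I|>z_\alpha)$.

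It remains to show that $\inf_\varphi I=1/\Sigma$. Let $A(x)=\xi^{-2}|x|^p+1/2$. Since $\widehat{\overline\varphi}=(1-\widehat{\varphi'})/(ix)$, completing the square and using (7.6) give

$$I=\frac1\Sigma+\frac1{2\pi}\int A(x)\Big|\widehat{\varphi'}(x)-\frac1{2A(x)}\Big|^2\frac{dx}{x^2}.$$

Replace $\varphi$ by $\varphi+f$ with $f\in C_c^\infty$. The last term becomes the squared distance, in a norm equivalent to that of the Sobolev space of order $p/2$, between $f$ and a fixed real element of that space. By density it can be made arbitrarily small.

For $u=(1-\varepsilon)u_*\sqrt\Sigma$, we can therefore choose $\varphi$ with $u\sqrt I<u_*$. The bound on the average power is then strictly less than $\beta$. ∎

## References

[1] Andrews, D. W. K. (2003). End-of-sample instability tests. *Econometrica* **71** 1661–1694.

[2] Bandi, F. M. and Renò, R. (2016). Price and volatility co-jumps. *J. Financial Economics* **119** 107–146.

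[3] Bibinger, M., Jirak, M. and Vetter, M. (2017). Nonparametric change-point analysis of volatility. *Ann. Statist.* **45** 1542–1578.

[4] Bibinger, M., Neely, C. and Winkelmann, L. (2019). Estimation of the discontinuous leverage effect: Evidence from the NASDAQ order book. *J. Econometrics* **209** 158–184.

[5] Bibinger, M. and Winkelmann, L. (2018). Common price and volatility jumps in noisy high-frequency data. *Electron. J. Stat.* **12** 2018–2073.

[6] Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. *Pacific J. Math.* **6** 1–8.

[7] Bugni, F. A., Li, J. and Li, Q. (2023). Permutation-based tests for discontinuities in event studies. *Quant. Econ.* **14** 37–70.

[8] Foster, D. P. and Nelson, D. B. (1996). Continuous record asymptotics for rolling sample variance estimators. *Econometrica* **64** 139–174.

[9] Foster, D. P. and Vohra, R. V. (1998). Asymptotic calibration. *Biometrika* **85** 379–390.

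[10] Ganong, P. and Jäger, S. (2018). A permutation test for the regression kink design. *J. Amer. Statist. Assoc.* **113** 494–504.

[11] Gibbs, I. and Candès, E. (2021). Adaptive conformal inference under distribution shift. *Adv. Neural Inf. Process. Syst.* **34**.

[12] Jacod, J. and Protter, P. (2012). *Discretization of Processes*. Springer, Berlin.

[13] Jacod, J. and Todorov, V. (2010). Do price and volatility jump together? *Ann. Appl. Probab.* **20** 1425–1469.

[14] Noarov, G., Ramalingam, R., Roth, A. and Xie, S. (2023). High-dimensional prediction for sequential decision making. arXiv:2310.17651.

[15] Rigollet, P. and Tong, X. (2011). Neyman–Pearson classification, convexity and stochastic constraints. *J. Mach. Learn. Res.* **12** 2831–2855.

[16] Shaikh, A. M. and Toulis, P. (2021). Randomization tests in observational studies with staggered adoption of treatment. *J. Amer. Statist. Assoc.* **116** 1835–1848.

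[17] van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge Univ. Press.

[18] Wolff, R. W. (1982). Poisson arrivals see time averages. *Oper. Res.* **30** 223–231.

[19] Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. In *Proc. 20th International Conference on Machine Learning* 928–936.
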